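# How Many Criteria Are Needed to Mislead the Second-Order Sufficient Condition in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sufficient condition for a local $\prec$-minimum stated in terms of second-order tangent sets is correct on second-order regular feasible sets, but on other sets it may accept a nonminimal point. For a fixed set in $\mathbb R^n$, $n\ge2$, we ask how many criteria are needed to produce such an error, if it can be produced at all. When arbitrary ordering cones are allowed, the single mapping $x\mapsto(x,\|x\|^2)\in\mathbb R^{n+1}$ is enough. For the Pareto order and twice differentiable criteria, $n+1$ criteria are enough. In neither case can $n+1$ be decreased, even for semialgebraic sets. For the Pareto order and three times continuously differentiable, analytic, or polynomial criteria, the number needed in the worst case is quadratic: it lies between $(1/8-o(1))n^2$ and $(n+1)(n+2)/2$.

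**Keywords:** vector optimization, second-order tangent sets, second-order regularity, number of criteria, Sidon sets.

## 1. INTRODUCTION

This paper concerns the limits of validity of a second-order sufficient condition in vector optimization. We begin by describing the problem and the condition.

Let $Q$ be a subset of the Euclidean space $\mathbb R^n$, $n\ge2$. Let $Y$ be a Banach space ordered by the relation $y_1\prec y_2\iff y_2-y_1\in P$, where $P$ is an asymmetric convex cone with nonempty interior. Following Bakhtin and Gorokhovik [1], we describe $P$ by a continuous sublinear function $\sigma$ such that

$$\operatorname{int}P=\{y\mid\sigma(-y)<0\},\qquad \operatorname{cl}P=\{y\mid\sigma(-y)\le0\}.\tag{1}$$

The *Pareto order with $m$ criteria* corresponds to $Y=\mathbb R^m$, $P=\mathbb R^m_+\setminus\{0\}$, and $\sigma(y)=\max_i y_i$.

Throughout, the point under study is $0\in Q$, and the mappings $F:\mathbb R^n\to Y$ are twice Fréchet differentiable at $0$, with $F(0)=0$. We write $A=F'(0)$ and $B=F''(0)$. The origin is a point of *local weak $\prec$-minimum* of $F$ on $Q$ if $\sigma(F(x))\ge0$ for all $x\in Q$ near $0$. It is a point of *local strong $\prec$-minimum* if $\sigma(F(x))>0$ for all such $x$ with $F(x)\ne0$ [1, Theorem 1].

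Denote by $T$ the tangent (contingent) cone to $Q$ at $0$. The second-order tangent set $Q^2(h)$ consists of the vectors $w$ such that $t_kh+\frac12t_k^2w_k\in Q$ for some $t_k\downarrow0$ and $w_k\to w$. A vector $h\in T\setminus\{0\}$ is called *critical* if $\sigma(Ah)=0$. For a critical $h$, put

$$g_h(w):=\sigma'\big(Ah\mid Aw+B[h,h]\big)=\max_{y^*\in\partial\sigma(Ah)}y^*\big(Aw+B[h,h]\big).$$

**Definition 1.** The mapping $F$ *passes the test* on $Q$ if

$$\sigma(Ah)\ge0\quad\text{for all }h\in T,\tag{2}$$

$$\inf_{w\in Q^2(h)}g_h(w)>0\quad\text{for all critical }h.\tag{3}$$

As usual, $\inf\varnothing=+\infty$.

The test does not depend on the choice of $\sigma$, because the positive parts of any two functions satisfying (1) are bounded by constant multiples of each other. By [1, Theorem 6], if $Q$ is second-order regular and $Y$ is finite-dimensional, then passing the test guarantees a local strong $\prec$-minimum. (We include the factor $1/2$ in the definition of $Q^2(h)$ and make the restriction $h\neq0$ explicit.) The scalar case is stated there as a corollary, under the same hypothesis on $Q$.

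**Definition 2.** A mapping is *misleading* on $Q$ if it passes the test although $0$ is not a point of its local strong $\prec$-minimum on $Q$.

All the misleading mappings constructed below fail to have even a weak minimum. The results therefore do not depend on which notion of minimum is used in Definition 2.

Since one hypothesis serves both the scalar and the vector statement in [1], it is natural to ask whether they really demand the same of the feasible set. If they do not, how many criteria must be tried before one can be sure that the test is always correct on $Q$? The main goal of this paper is to answer these questions.

1. If $Q$ admits a misleading mapping into any ordered Banach space, then $x\mapsto(x,\|x\|^2)$ is misleading for a suitable cone in $\mathbb R^{n+1}$ (Theorem 1).
2. If $Q$ admits a misleading mapping for the Pareto order, then it admits one of class $C^2$ with $n+1$ criteria (Theorem 2).
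3. For each $m=3,\dots,n+1$, there is a closed semialgebraic set on which the first error occurs at exactly $m$ criteria (Theorem 3). Thus both bounds are sharp.
4. For the Pareto order and criteria whose second derivatives are Hölder continuous with a fixed exponent, the worst-case number is of order $n^2$. The same holds for $C^3$, analytic, and polynomial criteria (Theorems 4 and 5).

Second-order regularity is due to Bonnans, Cominetti, and Shapiro [2, 3]; for its use with several criteria, see also [4]. In scalar problems it can be relaxed to parabolic regularity [5, 6]. Another line of work dispenses with regularity by adding to the test a condition on the asymptotic second-order tangent cone [7–9]. Here the test is left unchanged. The idea of asking on which sets an optimality condition is correct for all objectives goes back to Gould and Tolle [10], and its multiobjective form was studied by Haeser and Ramos [11]. Those papers deal with first-order necessary conditions. We know of no earlier bounds on the number of criteria for the sufficient condition (2), (3).

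## 2. SECOND-ORDER APPROXIMATIONS OF SETS AND SEQUENCES

Recall [1, 3] that $Q^2(h)$ is closed, $Q^2(\lambda h)=\lambda^2Q^2(h)$ for $\lambda>0$, and $Q^2(h)+\mathbb Rh=Q^2(h)$. The function $g_h$ is also invariant under translations along $h$. Hence it suffices to check (3) for unit vectors $h$, with $Q^2(h)$ replaced by

$$S_h:=Q^2(h)\cap h^\perp .$$

**Definition 3.** Let $\|h\|=1$. A sequence $(w_k)$ in $h^\perp$ is an *$h$-sequence* if there are positive numbers $t_k\to0$ such that $t_kw_k\to0$ and

$$x_k:=t_kh+\tfrac12t_k^2w_k\in Q.\tag{4}$$

Second-order regularity of $Q$ at $0$ implies that $\operatorname{dist}(w_k,S_h)\to0$ for every $h$-sequence.

**Lemma 1.** *If $F$ is misleading on $Q$, then there are a critical unit vector $h$ and an $h$-sequence $(w_k)$ such that*

$$\limsup_{k\to\infty}g_h(w_k)\le0<\inf_{w\in Q^2(h)}g_h(w).\tag{5}$$

**Proof.** There are nonzero points $x_k\in Q$ with $x_k\to0$ and $\sigma(F(x_k))\le0$. We may assume that $x_k/\|x_k\|\to h\in T$. Writing $x_k$ in the form (4) with $t_k=\langle x_k,h\rangle$, we obtain an $h$-sequence. By Taylor's formula,

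$$F(x_k)=t_kAh+\tfrac12t_k^2\big(Aw_k+B[h,h]+o(1)\big).$$

Hence $\sigma(Ah)\le0$, and $h$ is critical by (2). The convexity of $\sigma$ now gives $0\ge\sigma(F(x_k))\ge\frac12t_k^2(g_h(w_k)+o(1))$. The second inequality in (5) is (3). The lemma is proved.

The next lemma rests on two known devices: the expansion of a sequence along an orthonormal frame (see, for instance, [12]) and the approximation of a lexicographic cone by simplicial ones.

**Lemma 2.** *Let $(f_k)$ be a sequence of linear functionals on a real vector space $V$ of dimension $N$. Let $\mathcal F\subset V$ be a finite set such that $\sup_kf_k(v)<+\infty$ for $v\in\mathcal F$. After passing to a subsequence, one can find $v_0,\dots,v_N\in V$ and $s\in\{0,\dots,N\}$ such that*

(i) *every element of $\mathcal F$ is a nonnegative linear combination of $v_0,\dots,v_N$;*

(ii) *$v_0+\dots+v_s=0$, and $f_k(v_j)$ has a finite limit for $j\le s$;*

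(iii) *$f_k(v_j)\to-\infty$ for $j>s$.*

**Proof.** Fix a scalar product. If $(f_k)$ is unbounded, pass to a subsequence that tends to infinity in a definite direction $\varphi_1$, and subtract the projections onto $\varphi_1$. Repeat this with the remainders until they are bounded, and then make them converge. We obtain

$$f_k=\lambda_k^1\varphi_1+\dots+\lambda_k^r\varphi_r+\varphi+o(1),$$

where $0\le r\le N$, the $\varphi_i$ are orthonormal, $\lambda_k^i\to+\infty$, and $\lambda_k^{i+1}/\lambda_k^i\to0$.

Put $V_0=\bigcap_i\ker\varphi_i$ and $s=N-r$. Let $v_1,\dots,v_s$ be a basis of $V_0$, and let $v_0=-(v_1+\dots+v_s)$. These vectors satisfy (ii), and their nonnegative combinations fill $V_0$.

Choose $e_1,\dots,e_r$ with $\varphi_i(e_j)=-\delta_{ij}$. Put $e_{r+1}=0$ and $v_{s+i}=e_i-Me_{i+1}$. Then (iii) holds for every $M$.

Modulo $V_0$, an element of $\mathcal F$ has the form $\sum_jc_je_j$, and the first nonzero $c_j$, if there is one, is positive. Its coefficient at $v_{s+i}$ is $\sum_{j\le i}c_jM^{i-j}$, which is nonnegative for large $M$. This gives (i). The lemma is proved.

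## 3. MISLEADING MAPPINGS FOR ARBITRARY ORDERING CONES

**Theorem 1** (a universal misleading mapping). *For any set $Q\subset\mathbb R^n$ containing $0$, the following statements are equivalent.*

(a) *Some mapping into an ordered Banach space is misleading on $Q$.*

(b) *There is an $h$-sequence $(w_k)$ such that the convex cone $K\subset h^\perp\times\mathbb R$ generated by the vectors $(w_k,1)$ lies at a positive (possibly infinite) distance from $S_h\times\{1\}$.*

(c) *The mapping $\Phi(x)=(x,\|x\|^2)$ is misleading on $Q$ for some ordering cone in $\mathbb R^{n+1}$.*

**Proof.** Evidently, (c) implies (a).

Assume (a). Take $h$ and $(w_k)$ from Lemma 1, and choose $\gamma>0$ with $2\gamma<\inf_{S_h}g_h$. The function

$$(w,\mu)\mapsto\sigma'\big(Ah\mid Aw+\mu B[h,h]\big)-\gamma\mu$$

is sublinear and Lipschitz, and it is at least $\gamma$ on $S_h\times\{1\}$. After finitely many terms of the sequence are discarded, it is nonpositive at each $(w_k,1)$ and hence on $K$. This proves (b).

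Assume (b), and let $\delta>0$ be smaller than the distance in question. Write the points of $\mathbb R^{n+1}$ as $y=(th+u,\tau)$ with $u\perp h$, and define the sublinear function

$$\sigma_1(y)=\operatorname{dist}\big((u,\tau/2),K\big)-\delta\tau/2.$$

It is invariant under translations along $(h,0)$. For the points (4), we have $\|x_k\|^2=t_k^2(1+o(1))$. Therefore

$$\sigma_1(\Phi(x_k))=\tfrac12t_k^2(-\delta+o(1)),\qquad\inf_{w\in Q^2(h)}\sigma_1(w,2)>0.\tag{6}$$

Next we exclude all directions other than $h$. Let $D_k$ be the closed ball with center $\Phi(x_k)/\|x_k\|$ and radius $\|x_k\|/2$. These balls lie in $\{\tau>0\}$ and shrink to $(h,0)$, so the set $\{(h,0)\}\cup\bigcup_kD_k$ is compact. Its convex hull is compact and meets $\{\tau\le0\}$ only at $(h,0)$.

The cone $C$ generated by this hull is thus closed and convex. It contains every $\Phi(x_k)$ in its interior and meets $\{\tau\le0\}$ only along the ray through $(h,0)$. Choose a sublinear function $\sigma_2$ with $\{\sigma_2\le0\}=C$ and $\{\sigma_2<0\}=\operatorname{int}C$, and put

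$$\sigma=\max\{\sigma_1,\sigma_2\},\qquad P=\{y\mid\sigma(-y)<0\}.$$

By (6), $\sigma(\Phi(x_k))<0$ for large $k$. Hence $P$ is a nonempty open asymmetric convex cone satisfying (1), and $0$ is not a point of local weak minimum of $\Phi$.

It remains to check the test. We have $\Phi'(0)h'=(h',0)$. The value $\sigma(h',0)$ is zero for $h'\in\mathbb R_+h$ and positive otherwise. Thus (2) holds, and $h$ is the only critical unit vector. Since $\sigma\ge\sigma_1$ and both functions vanish at $(h,0)$,

$$g_h(w)\ge\sigma_1'\big((h,0)\mid(w,2)\big)=\sigma_1(w,2).$$

Now (3) follows from (6). The theorem is proved.

Second-order regularity rules out (b), so Theorem 1 contains [1, Theorem 6]. The following example shows that regularity is not necessary for the correctness of the test. It also shows that the Pareto order does not detect every failure.

**Example 1.** For $p=3/2$ and $p=3$, let $Q_p\subset\mathbb R^3$ be the union of the sets

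$$\big\{(t,\tfrac12t^2s,\tfrac12t^2s^2)\mid0\le t\le1,\ s\ge0,\ ts^4\le1\big\},\qquad\big\{(t,\tfrac12t^2s,\tfrac12t^2s^p)\mid s\ge1,\ t=s^{-4}\big\}.$$

Here $T$ is the ray through $h=(1,0,0)$, and $S_h=\{(s,s^2)\mid s\ge0\}$. Every $h$-sequence has a subsequence that either lies in $S_h$ or has the form $(s_k,s_k^p)$ with $s_k\to\infty$. Because of the latter sequences, $Q_p$ is not second-order regular.

Let $p=3/2$. For a sequence of the second kind, $\operatorname{cl}K$ contains $(0,1,0)$ and hence $(s_k,s_k^2,1)$. Thus (b) fails, and the test is correct on $Q_{3/2}$ for all cones.

Let $p=3$. An affine function that is bounded above along $(s_k,s_k^3)$ is either constant or tends to $-\infty$ along $(s,s^2)$. Hence (5) cannot hold for a maximum of finitely many affine functions, and the test is correct on $Q_3$ for the Pareto order with any number of criteria.

However, take the Lorentz cone, for which $\sigma(y)=\sqrt{y_1^2+y_2^2}+y_3$, and the mapping $F(t,u_1,u_2)=(\sqrt8\,u_1,\ u_2-t^2,\ -u_2)$. Then $Ah=0$ and $g_h\equiv2$ on $S_h$. On the second part of $Q_3$, we have $\sigma(F(x))<0$ as soon as $s^3>2s^2+1$. Thus $F$ is misleading.

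## 4. MISLEADING MAPPINGS FOR THE PARETO ORDER

For the Pareto order, a vector $h\in T\setminus\{0\}$ is critical when $\max_iA_ih=0$. The function $g_h(w)$ is then the maximum of $A_iw+B_i[h,h]$ over the *active* indices, that is, those with $A_ih=0$.

**Lemma 3.** *Let $(w_k)$ be an $h$-sequence, and let $\ell_j(w)=a_j(w)+\beta_j$, $j=0,\dots,r$, be affine functions on $h^\perp$. Suppose that $\ell_0+\dots+\ell_s\equiv0$ for some $s\le r$ and*

$$\limsup_{k\to\infty}\max_j\ell_j(w_k)\le0<\inf_{w\in S_h}\max_j\ell_j(w).\tag{7}$$

*For $x=th+u$ with $u\perp h$, put*

$$G_j(x)=a_j(u)+\tfrac12\beta_jt^2+\|u\|^2\quad(j=0,\dots,r),\qquad G_{r+1}(x)=-t.\tag{8}$$

*Then $G$ passes the test, and some $C^2$ mapping with the same second-order Taylor polynomial is misleading for the Pareto order with $r+2$ criteria.*

**Proof.** Condition (2) holds because $a_0+\dots+a_s=0$. Let $h'=t'h+u'$ be a critical unit vector. Then $t'\ge0$ and all $a_j(u')\le0$, so the indices $0,\dots,s$ are active. Averaging over them gives $g_{h'}(w)\ge2\|u'\|^2$ for all $w$, which proves (3) if $u'\ne0$. If $u'=0$, then $h'=h$ and $g_h=\max_j\ell_j$ on $h^\perp$, so (3) follows from (7).

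At the points (4), we have $G_{r+1}(x_k)<0$ and $G_j(x_k)=\frac12t_k^2\ell_j(w_k)+o(t_k^2)$ for $j\le r$. Hence $\max_jG_j(x_k)<\varepsilon_k\|x_k\|^2$ for some positive $\varepsilon_k\to0$. Pass to a subsequence with $\|x_{k+1}\|<\|x_k\|/4$. Take a smooth function $\chi$ supported in $(1/2,2)$ with $\chi(1)=1$, and put

$$\phi(x)=\sum_k\varepsilon_k\|x_k\|^2\chi\big(\|x\|/\|x_k\|\big).$$

The terms have disjoint supports, and their second derivatives are $O(\varepsilon_k)$. Thus $\phi$ is of class $C^2$, with $\phi(0)=0$, $\phi'(0)=0$, and $\phi''(0)=0$. The criteria $G_j-\phi$ pass the test and are all negative at $x_k$. The lemma is proved.

**Theorem 2** (twice differentiable criteria). *If a set $Q\subset\mathbb R^n$ admits a misleading mapping for the Pareto order with some number of criteria, then it admits one of class $C^2$ with $n+1$ criteria.*

**Proof.** Take $h$ and $(w_k)$ from Lemma 1, and write $g_h(w)=\max_{i\in I}(A_iw+b_i)$, where $I$ is the set of active indices. Apply Lemma 2 to the $(n-1)$-dimensional space of linear forms on $h^\perp$, the functionals $f_k(a)=a(w_k)$, and the restrictions of the forms $A_i$, $i\in I$. We obtain forms $a_0,\dots,a_{n-1}$ and numbers $c_{ij}\ge0$ such that $A_i=\sum_jc_{ij}a_j$ on $h^\perp$. Put

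$$\ell_j=a_j-\lim_ka_j(w_k)\quad(j\le s),\qquad\ell_j=a_j+M\quad(j>s).$$

Then $\ell_0+\dots+\ell_s\equiv0$, and the first inequality in (7) holds.

The difference $A_iw+b_i-\sum_jc_{ij}\ell_j(w)$ does not depend on $w$. If $c_{ij}>0$ for some $j>s$, it is negative for large $M$. Otherwise it equals $\lim_k(A_iw_k+b_i)$, which is nonpositive by (5).

Since $\max_j\ell_j\ge0$, it follows that $g_h\le c\max_j\ell_j$ on $h^\perp$ for some $c>0$. The second inequality in (7) therefore follows from (5). It remains to apply Lemma 3 with $r=n-1$. The theorem is proved.

Convexity of the second-order tangent sets removes the dependence on both the dimension and the cone.

**Corollary 1.** *Suppose that all the sets $Q^2(h)$, $h\ne0$, are convex. If some mapping into an ordered Banach space is misleading on $Q$, then some $C^2$ mapping is misleading for the Pareto order with three criteria.*

Indeed, the convex sets in Theorem 1(b) can be strongly separated. This gives an affine function $\ell_1$ with $\ell_1(w_k)\le0<\inf_{S_h}\ell_1$; if $S_h=\varnothing$, take $\ell_1=0$. Now apply Lemma 3 with $\ell_0=0$ and $r=1$.

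**Theorem 3** (sharpness). *For every $m=3,\dots,n+1$, there is a closed semialgebraic set $Q\subset\mathbb R^n$ with the following properties.*

(a) *Some polynomial mapping of degree three is misleading on $Q$ for the Pareto order with $m$ criteria.*

(b) *No mapping into a space of dimension less than $m$ is misleading on $Q$, whatever the ordering cone.*

**Proof.** Write $x=(t,\lambda,z,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{m-3}\times\mathbb R^{n-m+1}$, and let $Q$ be the complement of the open horn

$$R=\{x\mid t>0,\ t^2<\lambda<t^{3/2},\ \|z\|<t^2\}.$$

Put $W=\{x\mid\lambda=0,\ z=0\}$. Substituting $x=\theta h+\frac12\theta^2w$ into the inequalities defining $R$ and letting $\theta\downarrow0$, we find that

$$Q^2(h)=\{w\mid w_\lambda\le2h_t^2\ \text{ or }\ \|w_z\|\ge2h_t^2\}\quad\text{if }h\in W\text{ and }h_t>0,\tag{9}$$

and that $Q^2(h)=\mathbb R^n$ for all other $h\ne0$. In particular, $T=\mathbb R^n$.

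(a) Take $h=(1,0,0,0)$ and $x_k=(t_k,t_k^{3/2},0,0)$ with $t_k\downarrow0$. Let $\ell_0,\dots,\ell_{m-3}$ be the coordinates of $w_z$ and the negative of their sum; for $m=3$, this is the single function $\ell_0=0$. Let $\ell_{m-2}=3-w_\lambda$. By (9), condition (7) holds, so the $m$ criteria (8) pass the test. For large $k$, they do not exceed $t_k^3$ at $x_k$. Subtracting $2t^3$ from each of them gives the required mapping.

(b) Let $F:\mathbb R^n\to Y$ be misleading, and take $h$ and $(w_k)$ from Lemma 1. For large $k$, we have $g_h(w_k)<\inf_{Q^2(h)}g_h$. Hence $Q^2(h)\ne\mathbb R^n$, so $h\in W$ and $h_t>0$.

If $Av=0$, then $g_h$ is constant on the line $w_k+\mathbb Rv$. This line therefore misses the set (9), which forces $v\in W$. Thus $\ker A\subset W$.

Moreover, $Ah\ne0$. Otherwise $-h$ would be critical, with $g_{-h}=g_h$ and $Q^2(-h)=\mathbb R^n$. Condition (3) for $-h$ would then contradict the first inequality in (5).

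Hence $\ker A$ is a proper subspace of $W$. Since $W$ has codimension $m-2$, the rank of $A$ is at least $m-1$. Finally, $A$ is not surjective, because $\sigma\circ A\ge0$ on $T=\mathbb R^n$ while $\sigma$ takes negative values. Therefore $\dim Y\ge m$. The theorem is proved.

The case $m=n+1$ shows that Theorems 1 and 2 cannot be improved. For $m=3$, the sets (9) are half-spaces, so Corollary 1 is also sharp. On each of these sets the scalar test is always correct, whereas the vector test is not.

## 5. THE PARETO ORDER WITH SMOOTHER CRITERIA

The correction $\phi$ in Lemma 3 is in general no smoother than $C^2$. We now show that this is not a defect of the proof.

For $0<\varepsilon\le1$, denote by $\mathcal T_\varepsilon$ the class of mappings satisfying

$$F(x)=Ax+\tfrac12B[x,x]+O(\|x\|^{2+\varepsilon}).$$

It contains all mappings of class $C^{2,\varepsilon}$. In particular, $\mathcal T_1$ contains all $C^3$, analytic, and polynomial mappings. Only the Pareto order is considered in this section.

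**Theorem 4** (an upper bound for smoother criteria). *If a set $Q\subset\mathbb R^n$ admits a misleading mapping of class $\mathcal T_\varepsilon$ for the Pareto order, then it admits one of class $C^{2,\varepsilon}$ with $(n+1)(n+2)/2$ criteria. For $\varepsilon=1$, this mapping can be chosen polynomial of degree at most three.*

**Proof.** Let $F\in\mathcal T_\varepsilon$ be misleading. Take nonzero points $x_k\in Q$ with $x_k\to0$, $\max_iF_i(x_k)\le0$, and $x_k/\|x_k\|\to h^0$.

The polynomials of degree at most two that vanish at $0$ form a space of dimension $N=n(n+3)/2$. Apply Lemma 2 to this space, the functionals $f_k(J)=J(x_k)/\|x_k\|^{2+\varepsilon}$, and the Taylor polynomials $J_i$ of the criteria $F_i$. We obtain polynomials $G_0,\dots,G_N$ such that

$$G_0+\dots+G_s=0,\qquad J_i=\sum_jc_{ij}G_j\ \ (c_{ij}\ge0),\qquad G_j(x_k)\le M\|x_k\|^{2+\varepsilon}$$

for some $M>0$.

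The first relation gives (2) for $G$. Let $h$ be critical for $G$. Then all $A_ih\le0$, so $h$ is also critical for $F$. If $i$ is active for $F$ and $c_{ij}>0$, then $j$ is active for $G$. With the obvious notation, it follows that $g_h^F\le c\max\{g_h^G,0\}$ for some $c>0$. Thus (3) for $F$ implies (3) for $G$.

Subtract $2M\|x\|^{2+\varepsilon}$ from every $G_j$ if $\varepsilon<1$, and subtract $2M\langle x,h^0\rangle^3$ if $\varepsilon=1$. The resulting $N+1$ criteria pass the test and are negative at $x_k$ for large $k$. The theorem is proved.

The lower bound comes from a cone that cannot be approximated from inside, along a certain curve, by few quadratic inequalities. Questions about the number of inequalities describing a set are classical in real algebraic geometry [13]; the point here is that the degree is restricted to two.

Call $\alpha\in\mathbb Z^n$ a *Sidon vector* if the sums $\alpha_i+\alpha_j$, $i\le j$, are pairwise distinct. Let $e_1,\dots,e_n$ be the standard basis. Denote by $\mathcal V(\alpha)$ the set of vectors

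$$v=e_a+e_b-e_c-e_d\quad\text{with }a,b,c,d\text{ distinct and }\langle v,\alpha\rangle=1.$$

**Lemma 4.** *There are Sidon vectors $\alpha\in\mathbb Z^n$ with $|\mathcal V(\alpha)|\ge(1/8-o(1))n^2$ as $n\to\infty$.*

**Proof.** Let $q$ be the largest prime not exceeding $n-1$, so that $q=(1-o(1))n$. Put $N=q^2+q+1$. By Singer's theorem [14], there is a set $D$ of $q+1$ residues modulo $N$ such that each nonzero residue is uniquely a difference of two elements of $D$. For a residue $\theta$ and $a\in D$, let $\alpha_a\in\{0,\dots,N-1\}$ represent $a+\theta$. For every $\theta$, this defines a Sidon vector of length $q+1$.

For $r=1,\dots,N-2$, determine $a,b,c,d\in D$ by the congruences $a-c\equiv r+1$ and $d-b\equiv r$. The difference $\alpha_a-\alpha_c$ equals $r+1$ for $N-r-1$ values of $\theta$, and $r+1-N$ for the others. The difference $\alpha_d-\alpha_b$ equals $r$ for $N-r$ values of $\theta$, and $r-N$ for the others. Hence

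$$\alpha_a+\alpha_b-\alpha_c-\alpha_d=1$$

for at least $|N-2r-1|$ values of $\theta$. Summing over $r$ and averaging, we find a value of $\theta$ for which this equation has at least $N/2-O(1)$ ordered solutions.

Only $O(q)$ of these solutions have a repeated index. Indeed, $a\ne c$ and $b\ne d$ by construction. If $a=b$, then $a$ determines the unordered pair $\{c,d\}$, and the case $c=d$ is symmetric. If $a=d$, then $b-c\equiv1$ determines $(b,c)$, and the case $b=c$ is symmetric.

Each vector $v$ arises from at most four ordered solutions, so $|\mathcal V(\alpha)|\ge q^2/8-O(q)$. To reach length $n$, append integers, each more than twice the largest preceding one. The lemma is proved.

Fix a Sidon vector $\alpha$ with $\mathcal V:=\mathcal V(\alpha)\ne\varnothing$. After a shift and a permutation of its coordinates, we may assume that $\alpha_1=0$ and the other coordinates are positive. Put

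$$Z=\{x\in\mathbb R^n_+\mid x_ax_b\le x_cx_d\ \text{ for all }e_a+e_b-e_c-e_d\in\mathcal V\}.$$

Give the monomial $x_ix_j$ the weight $\alpha_i+\alpha_j$. A nonzero quadratic form then has a unique monomial of least weight, which we call *leading*.

**Lemma 5.** *Suppose that we are given fewer than $|\mathcal V|$ nonzero quadratic forms, each with a negative leading coefficient. Then they are all negative at some point $x\notin Z$ with positive coordinates.*

**Proof.** For $v=e_a+e_b-e_c-e_d\in\mathcal V$, the pair $\{c,d\}$ determines $\{a,b\}$ by the Sidon property. We can therefore choose $v$ so that $x_cx_d$ is not the leading monomial of any of the forms. Put $\beta=\alpha-\frac3{10}v$.

Let $\mu$ be the exponent vector of the leading monomial of one of the forms, and let $\mu'$ be that of another of its monomials. Then $\langle\mu'-\mu,\alpha\rangle\ge1$. We claim that $\langle\mu'-\mu,\beta\rangle>0$.

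This is clear if $\langle\mu'-\mu,v\rangle\le3$. Otherwise $\langle\mu'-\mu,v\rangle=4$. Since $\mu\ne e_c+e_d$, we then have

$$\mu\in\{2e_c,\,2e_d\},\qquad\mu'\in\{2e_a,\,2e_b,\,e_a+e_b\}.$$

In these cases, $\langle\mu'-\mu,\alpha\rangle$ is either even or equal to $1\pm(\alpha_d-\alpha_c)$. It is thus different from $1$, and hence at least $2$. The claim follows, since $2>12/10$.

Consequently, the leading monomials still dominate at $x=(s^{\beta_1},\dots,s^{\beta_n})$ as $s\downarrow0$, and all the forms are negative there for small $s$. On the other hand, $x_ax_b/(x_cx_d)=s^{\langle v,\beta\rangle}=s^{-1/5}>1$, so $x\notin Z$. The lemma is proved.

**Theorem 5** (a quadratic lower bound). *Let $0<\varepsilon\le1$, and let $\alpha\in\mathbb Z^n$ be a Sidon vector with $\mathcal V(\alpha)\neq\varnothing$. There is a closed semialgebraic set $Q\subset\mathbb R^n$ with the following properties for the Pareto order.*

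(a) *Some polynomial mapping of degree two is misleading on $Q$.*

(b) *Every misleading mapping of class $\mathcal T_\varepsilon$ on $Q$ has at least $|\mathcal V(\alpha)|$ criteria.*

*In particular, the bound in* (b) *can be made at least $(1/8-o(1))n^2$.*

**Proof.** We first choose an exponent. For a pair $(A,B)$ with $m<|\mathcal V|$ components, put

$$\Lambda=\Big\{y\in\mathbb R^m_+\ \Big|\ \sum_iy_i=1,\ \sum_iy_iA_i=0\Big\},$$

$$\Psi(h)=\max\Big\{\max_iA_ih,\ \max_{y\in\Lambda}\sum_iy_iB_i[h,h]\Big\}.$$

The second term is omitted if $\Lambda=\varnothing$. For $0<r\le1$, let

$$\psi(r)=\min\{\Psi(h)\mid\|h\|=1,\ \operatorname{dist}(h,Z)\ge r\}.$$

There is an integer $L\ge1$, independent of $m$ and $(A,B)$, such that

$$\Psi>0\text{ outside }Z\quad\Longrightarrow\quad\psi(r)\ge cr^L\ \text{ for small }r>0,\tag{10}$$

where $c>0$ depends on $(A,B)$.

Indeed, $\psi$ is semialgebraic jointly in $(A,B,r)$ by the Tarski–Seidenberg theorem [13]. For each $(A,B)$, its graph therefore satisfies a nontrivial polynomial equation $\sum_jp_j(r)\psi^j=0$, whose degree is bounded by a fixed number $L$. If $\Psi>0$ outside $Z$, then $\psi>0$, and we may divide by a power of $\psi$ so that $p_0\ne0$. Since $\psi$ is bounded, $|p_0(r)|=O(\psi(r))$. This gives (10).

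Now choose a rational number $\kappa$ with $0<\kappa<\varepsilon/L$ and an integer $M$ with $M\varepsilon>2\max_i\alpha_i$. Put $\xi(s)=(s^{\alpha_1},\dots,s^{\alpha_n})$ and

$$\Gamma=\{s^M\xi(s)\mid0\le s\le\tfrac12\},\qquad Q=\{x\mid\operatorname{dist}(x,Z)\ge\|x\|^{1+\kappa}\}\cup\Gamma.$$

We claim that

$$Q^2(h)=\mathbb R^n\ \ \text{for }h\notin Z,\qquad Q^2(h)=\varnothing\ \ \text{for }h\in Z\setminus\{0\}.\tag{11}$$

The first equality holds because $Z$ is a closed cone. If $h\in Z\setminus\{0\}$, then a point $th+O(t^2)$ lies within $O(t^2)$ of $Z$. Since $\kappa<1$, it is not in the first part of $Q$ for small $t$. Nor is it on $\Gamma$: this curve is tangent to $e_1$, and its distance from $\mathbb Re_1$ is not $O(\|x\|^2)$, because $M>\max_i\alpha_i$.

(a) Take the criteria $-x_1,\dots,-x_n$ together with the forms $x_ax_b-x_cx_d$ corresponding to the elements of $\mathcal V$. They are all negative on $\Gamma\setminus\{0\}$. The quadratic criteria have zero derivative at $0$, so (2) holds and they are active for every critical $h$.

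A critical $h$ lies in $\mathbb R^n_+$. If $h\notin Z$, one of the quadratic criteria is positive at $h$, which gives (3). If $h\in Z$, then (3) holds by (11). Thus this mapping is misleading.

(b) Suppose that $F\in\mathcal T_\varepsilon$ is misleading and has $m<|\mathcal V|$ criteria. We first show that $\Psi>0$ outside $Z$.

Let $h\notin Z$ and $\max_iA_ih\le0$. By (11), $h\in T$, so $h$ is critical and $\inf_{\mathbb R^n}g_h>0$. Linear programming duality gives $y\in\Lambda$ with $\sum_iy_iB_i[h,h]>0$, as required. Hence the estimate in (10) holds.

Take nonzero points $x_k\in Q$ with $x_k\to0$ and $\max_iF_i(x_k)\le0$, and put $h_k=x_k/\|x_k\|$. Taylor's formula gives

$$A_ih_k\le O(\|x_k\|),\qquad\sum_iy_iB_i[h_k,h_k]\le O(\|x_k\|^\varepsilon)$$

uniformly in $y\in\Lambda$. Thus $\Psi(h_k)\le O(\|x_k\|^\varepsilon)$. If $x_k\notin\Gamma$, then $\operatorname{dist}(h_k,Z)\ge\|x_k\|^\kappa$, and (10) gives $\Psi(h_k)\ge c\|x_k\|^{\kappa L}$. Since $\kappa L<\varepsilon$, this is impossible for large $k$. Therefore $x_k=s_k^M\xi(s_k)$ for large $k$, with $s_k\to0$.

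Define quadratic forms by

$$q_i(x)=x_1\cdot A_ix\quad\text{if }A_i\ne0,\qquad q_i(x)=B_i[x,x]\quad\text{if }A_i=0.$$

Since $F_i(x_k)\le0$ and the first coordinate of $\xi(s)$ is $1$, we have $q_i(\xi(s_k))\le O(s_k^{M\varepsilon})$. Every quadratic monomial has weight less than $M\varepsilon$. Hence each nonzero form $q_i$ has a negative leading coefficient.

By Lemma 5, there is a point $x\notin Z$ with positive coordinates at which all the nonzero forms $q_i$ are negative. Thus $A_ix<0$ whenever $A_i\ne0$, and $B_i[x,x]\le0$ whenever $A_i=0$. For $y\in\Lambda$, the equality $\sum_iy_iA_ix=0$ shows that $y_i=0$ whenever $A_i\ne0$. It follows that $\Psi(x)\le0$, which contradicts the positivity of $\Psi$ outside $Z$.

The last assertion follows from Lemma 4. The theorem is proved.

**Corollary 2.** *Fix one of the following classes of criteria: $C^{2,\varepsilon}$ with a given $\varepsilon\in(0,1]$, $C^k$ with a given $3\le k\le\infty$, analytic, or polynomial. Let $\nu(n)$ be the least number with the following property: on every subset of $\mathbb R^n$, correctness of the test for all Pareto problems of this class with $\nu(n)$ criteria implies its correctness for all Pareto problems of this class. Then*

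$$\Big(\frac18-o(1)\Big)n^2\le\nu(n)\le\frac{(n+1)(n+2)}2.$$

*For the class $C^2$, the corresponding number is exactly $n+1$.*

This follows from Theorems 2–5, since repeating a criterion changes neither the test nor minimality. We have not determined the sharp constant in the quadratic estimate.
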